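# Exact Retraining of Diversified Re-rankers: Monotone Progress, Exponential Worst-Case Time, and Sharp Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

*Abstract*—A re-ranker such as RAPID learns how attractive each item was in a logged list and sorts by that estimate. When attraction depends on diversity, sorting changes the quantity that was learned. We ask what happens when the re-ranker is repeatedly retrained on its own lists. We study the exact loop for one request with $L$ candidates: attraction is a submodular marginal gain, every position yields an examination-corrected label, and the fit is perfect. With sorting, no round lowers satisfaction in a dependent click model with non-increasing termination probabilities. However, the worst-case number of rounds lies between $\frac34 2^L-2$ and $2^L-L-1$, where the lower bound uses RAPID's click model with up to $2^L$ topics. With $O(L^2)$ topics, each covered by two items, the loop can still take $2^{\Omega(L)}$ rounds, and deciding whether a given item finishes first is PSPACE-complete. We then replace sorting by Plackett–Luce sampling with exponent $\beta$, assuming that every item has positive attraction even in last place. The loop forgets its starting point on all submodular instances exactly when $\beta\le 1/2$, and on all instances of RAPID's click model exactly when $\beta\le1$.

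## I. INTRODUCTION

Re-ranking models score each candidate in the context of a list. RAPID [1] is a representative example. It is trained by cross entropy on the clicks of a logged list, its output is read as an attraction probability, and it ranks by that output. Its semi-synthetic evaluation uses a click model in which an item's attraction is its relevance plus the personalized topic coverage that it adds to the items above it.

This creates a feedback loop. An item that moves up takes topics from the items it passes, so its label rises and theirs fall. Once the re-ranker is deployed, its own lists become the logs on which its successor is trained. The experiments in [1] correspond to the first round of this process.

It is not evident how the later rounds behave. All items move at once, each according to a score that the other moves make obsolete. The loop might therefore lose utility or cycle. Even with three items, two of them can exchange places and later exchange back (Section IV).

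We analyze the loop with estimation error removed, so that every effect is due to the feedback. The assumptions are listed in Section III. Our contributions are as follows.

- **Sorting never hurts.** With corrected labels and non-increasing termination probabilities, each round weakly improves satisfaction at every cutoff simultaneously.
- **Sorting takes $\Theta(2^L)$ rounds in the worst case.** Our bounds differ by a factor tending to $4/3$. The lower bound uses exponentially many topics.
- **The outcome is PSPACE-complete to predict.** This holds with $O(L^2)$ topics of two items each, although some stable list is always easy to find.
- **Sampling has two sharp thresholds.** If every item has positive attraction in last place, convergence to a unique limit is guaranteed exactly up to exponent $1/2$ for submodular attraction, and exactly up to exponent $1$ for topic coverage. The convergence is geometric.

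To our knowledge, this loop has not been analyzed before.

## II. RELATED WORK

### A. Diversity-aware Re-ranking

Click models built on marginal coverage were developed in [3]–[5], and RAPID combines them with the dependent click model (DCM) [2]. The algorithms in [3]–[5] learn the coverage parameters and build the list greedily. Our learner only predicts labels. For the problem of computing an optimal list, [6] separates documents with one intent from documents with several. We find a similar contrast for retraining.

### B. Retraining and Iterative Improvement

The loop is an instance of repeated risk minimization, which converges when the feedback is weak [10]. Hardt [12] shows how a stable signal can steer retraining under strong feedback. Anagnostides *et al.* [11] prove PPAD-hardness and exponential query bounds for finding a stable model, by encoding fixed-point problems in the feedback. Our lower bounds hold where that obstacle is absent: the feedback is a standard click model, retraining always converges, and a stable list can be computed in polynomial time.

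The closest algorithmic work is semigradient ascent for submodular maximization [8], [9], which maximizes the modular lower bound given by Edmonds' greedy vector [7]. One sorting round is such a step for all list lengths at once, and inequality (4) below is the argument of [9, Lemma 4.1]. The satisfaction guarantee and the round and hardness bounds are the new parts. Our constructions follow the run–reset–run pattern of exponential lower bounds for the simplex method and $k$-means [13], [14]. PSPACE-completeness is known for those two methods as well [15], [16].

### C. Proportional Updates

Expected marginal gains under Plackett–Luce orders are weighted Shapley values of the dual game [17]. Their fixed points at exponent $1$ are proper Shapley values [18]. For coverage at exponent $1$, the update is Cover's algorithm [19], whose convergence is classical. Related power updates appear in proportional response dynamics [20] and in trial-offer markets [21], where exponent $1$ is also critical. We add a rate in terms of curvature, and show that the threshold drops to exactly $1/2$ for general submodular attraction.

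## III. RETRAINING MODEL

### A. Problem Formulation

Fix a user and a set $R$ of $L\ge2$ candidates. A *list* $\pi$ orders all of $R$. An *instance* is a monotone submodular function $F$ on $R$ with $F(\emptyset)=0$ and $F(\{v\})\le1$. If $P$ is the set of items ahead of $v$ in $\pi$, the attraction of $v$ is
$$\phi_\pi(v)=F(P\cup\{v\})-F(P).$$

The click model of [1] is the special case
$$F(S)=\sum_{v\in S}\alpha_v+\sum_{j=1}^m\rho_j\Big(1-\prod_{v\in S}(1-\tau_v^j)\Big),\tag{1}$$
with relevances $\alpha_v\ge0$, topic preferences $\rho_j\ge0$ and coverages $\tau_v^j\in[0,1]$. The tradeoff parameter of [1] is absorbed into $\alpha$ and $\rho$. We call (1) a *coverage instance*. It is *binary* if every $\tau_v^j\in\{0,1\}$, and we then identify a topic with the set of items covering it. It is *pairwise* if, in addition, every topic has exactly two items.

Given termination probabilities $1\ge\epsilon(1)\ge\dots\ge\epsilon(L)\ge0$, the DCM satisfaction at cutoff $K$ is
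$$f_K(\pi)=1-\prod_{k=1}^K\big(1-\epsilon(k)\,\phi_\pi(\pi(k))\big).\tag{2}$$

**Exact retraining.** As in the loss of [1], all $L$ positions supply labels. We assume that the labels are corrected for examination, so that the label of $v$ in $\pi$ has mean $\phi_\pi(v)$. We also assume that expected cross entropy is minimized over all score vectors. The new score of $v$ is then $\mathbb E[\phi_\pi(v)]$, where $\pi$ is the deployed list. Section V-E treats uncorrected clicks.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $\pi(k)$, $\pi_{1:k}$ | the $k$-th item of $\pi$, and the set of its first $k$ items |
| $\phi_\pi(v)$ | attraction of $v$ in $\pi$ |
| $T$ | number of rounds until the list is stable |
| $\beta$ | sampling exponent |
| $a_v$ | attraction of $v$ in last place |
| $\kappa$ | curvature of $F$ |

### B. Deterministic Approach

The *successor* of $\pi$ sorts the items by decreasing $\phi_\pi$, with ties left in their current order. A list is *stable* if it is its own successor. The *run* from $\pi_0$ is its sequence of successors $\pi_0,\pi_1,\dots$, and $T$ is the first index at which the list is stable. The greedy list is always stable, because its marginal gains are non-increasing.

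Adding a common constant to all $\alpha_v$, or multiplying $F$ by a positive constant, leaves the run unchanged. In our lower bounds for sorting we therefore allow relevances of any sign and weights of any size. A final shift and rescaling gives a valid instance.

### C. Probabilistic Approach

Given positive scores $s$ and an exponent $\beta\ge0$, Plackett–Luce sampling fills each position with a remaining item $v$, chosen with probability proportional to $s(v)^\beta$. This is a standard randomized policy, and it differs from the Gaussian variant in [1]. Retraining is the map
$$\mathcal R_\beta(s)(v)=\mathbb E[\phi_\pi(v)],\qquad s_{t+1}=\mathcal R_\beta(s_t).\tag{3}$$

For this approach we assume that $a_v=F(R)-F(R\setminus\{v\})$ is positive for every $v$. This holds in (1) whenever all relevances are positive. The curvature [22] is then
$$\kappa=1-\min_v \frac{a_v}{F(\{v\})}<1.$$
The loop *forgets its start* if $s_t$ converges to the same limit from every positive $s_0$.

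## IV. CASE STUDY

Take three items with relevances $4,1,10$, and topics $\{v_1,v_2\},\{v_1,v_3\},\{v_2,v_3\}$ with weights $2,5,11$. All numbers are in hundredths. Table II gives the run. Items $v_1$ and $v_2$ exchange places twice, yet the value of each prefix never falls. The run has four rounds, which is the maximum for three items by Theorem 5.2.

TABLE II: A longest run on three items.

| Round | List | Attractions by position | $F(\pi_{1:1})$ | $F(\pi_{1:2})$ |
|---|---|---|---|---|
| 0 | $v_1,v_2,v_3$ | 11, 12, 10 | 11 | 23 |
| 1 | $v_2,v_1,v_3$ | 14, 9, 10 | 14 | 23 |
| 2 | $v_2,v_3,v_1$ | 14, 15, 4 | 14 | 29 |
| 3 | $v_3,v_2,v_1$ | 26, 3, 4 | 26 | 29 |
| 4 | $v_3,v_1,v_2$ | 26, 6, 1 | 26 | 32 |

A stable list need not be good. Let $n$ items each cover their own topic of weight $1/n$, and place after them one item covering all $n$ topics. With zero relevances this list is stable. Its first item has attraction $1/n$, while attraction $1$ is available. It therefore matters which stable list the loop reaches.

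## V. THEORETICAL ANALYSIS

### A. Efficacy Analysis

*Theorem 5.1:* For any instance, let $\pi'$ be the successor of $\pi$. Then, for every $K$:

(a) $F(\pi'_{1:K})\ge F(\pi_{1:K})$, with strict inequality if the two sets differ.

(b) $f_K(\pi')\ge f_K(\pi)$ for all non-increasing termination probabilities.

By (a), every run terminates. By (b), for each $K$ and $\epsilon$ some optimal list is stable.

*Proof.* Insert the items of any set $S$ in the order of $\pi$. Submodularity gives $F(S)\ge\sum_{v\in S}\phi_\pi(v)$, with equality for prefixes of $\pi$. Hence, for every $k$,
$$F(\pi'_{1:k})\ \ge\sum_{v\in\pi'_{1:k}}\phi_\pi(v)\ \ge\sum_{v\in\pi_{1:k}}\phi_\pi(v)\ =\ F(\pi_{1:k}).\tag{4}$$
Every item that enters the prefix has overtaken every item that leaves it, and so has strictly larger $\phi_\pi$. The second inequality is therefore strict when the sets differ. This proves (a).

For (b), set $\epsilon(k)=0$ for $k>K$. By continuity we may assume $\epsilon(1)<1$. Let
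$$\Phi(z)=-\sum_k\log(1-\epsilon(k)z_k).$$
Let $x$ and $x'$ be the attractions by position in $\pi$ and $\pi'$, and let $y$ be the decreasing rearrangement of $x$. It suffices to show $\Phi(x')\ge\Phi(y)\ge\Phi(x)$.

For $\epsilon\ge\epsilon'$ and $a\ge b$,
$$(1-\epsilon a)(1-\epsilon'b)-(1-\epsilon b)(1-\epsilon'a)=-(\epsilon-\epsilon')(a-b)\le0.$$
Removing inversions one at a time thus gives $\Phi(y)\ge\Phi(x)$.

Convexity of $\Phi$ gives
$$\Phi(x')-\Phi(y)\ge\sum_k\frac{\epsilon(k)}{1-\epsilon(k)y_k}\,(x'_k-y_k).$$
The coefficients are non-negative and non-increasing in $k$. All partial sums of $x'-y$ are non-negative, by the first inequality in (4). Summation by parts shows that the right side is non-negative. ∎

### B. Efficiency Analysis

If every item covers exactly one topic and coverage is binary, as in the App Store data of [1], then $T\le2$. Indeed, after one round the first item of each topic is either unchanged or is a most relevant item of that topic. In both cases it has the largest attraction in its topic and stays first. So $\pi_1$ and $\pi_2$ have the same attractions, and $\pi_2$ is stable. Overlapping topics behave very differently.

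*Theorem 5.2:* Every run on $L\ge2$ items satisfies $T\le2^L-L-1$. Some binary coverage instance with at most $2^L$ topics has a run with $T=\frac34 2^L-2$.

*Proof.* By Theorem 5.1(a), a prefix set never returns once it has been replaced. Each of the first $T$ rounds replaces at least one prefix set. Therefore
$$T\le\sum_{k=1}^{L-1}\Big(\binom Lk-1\Big)=2^L-L-1.$$

For the lower bound, we construct by induction a run of the stated length with two further properties.

1. No two items have equal attraction in any list of the run.
2. The attraction of the last item of $\pi_T$ is strictly below every other attraction occurring in the run.

For $L=2$, take relevances $0,2$ and a shared topic of weight $1$. The attractions by position are $(1,2)$ and then $(3,0)$, so $T=1$.

Suppose $F$ on $R$ has such a run, ending in $\pi_T=(\sigma,\ell)$ with last item $\ell$. Let $G$ be a copy of $F$, relabeled so that its run starts at $\pi_T$. For small $\eta>0$, the function $F_1=F+\eta G$ has the same run as $F$ and both properties, because only finitely many strict inequalities are involved. Choose $\theta$ strictly between the two smallest attractions in this run of $F_1$.

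Add an item $z$. For $S\subseteq R$, define
$$F'(S)=F_1(S),\qquad F'(S\cup\{z\})=c+\eta G(S)-M|S|,$$
where $M$ is large and $c=\theta+ML+F(R)$. With this choice, $z$ has attraction $\theta$ in last place.

This is a binary coverage instance. Keep $\eta G$ as it is, and add $z$ to every topic of $F$. Replace each relevance $\alpha_v$ of $F$ by $-M$, and add a topic $\{v,z\}$ of weight $M+\alpha_v\ge0$. Choose the relevance of $z$ to obtain $c$. Merging equal topics leaves at most $2^{L+1}$ of them.

The run from $(\pi_0,z)$ has three stages.

- For $T$ rounds, $z$ stays last and the other items follow the run of $F_1$.
- In $(\sigma,\ell,z)$, only $\ell$ has attraction below $\theta$, so the next list is $(\sigma,z,\ell)$. There $z$ has attraction $M+O(1)$, $\ell$ has attraction $-M+O(1)$, and the rest are unchanged. The next list is $(z,\pi_T)$.
- Now $z$ has attraction $c$ and stays first. The other attractions are those of $\eta G$ minus $M$, so the run of $G$ takes $T$ more rounds.

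The total is $2T+2=\frac34 2^{L+1}-2$. Property 1 holds for large $M$.

For property 2, the only attractions near $-M$ are those of the items of $R$ in the third stage and that of $\ell$ in $(\sigma,z,\ell)$. The latter equals the attraction of $\ell$ in $(z,\pi_T)$, which is not the final list. Property 2 for $G$ thus gives property 2 for $F'$. ∎

### C. Predictability Analysis

The preceding instance has exponential size. We now show that small instances can also be slow, and that they can perform arbitrary polynomial-space computations.

*Theorem 5.3:*

(a) There are pairwise instances with $L$ items, at most $\binom L2$ topics and $O(L\log L)$-bit rational parameters whose runs have $T\ge2^{L/4-O(1)}$.

(b) Given a coverage instance with rational parameters, an initial list and an item $d$, deciding whether $d$ is first in the final list is PSPACE-complete. Hardness holds for pairwise instances, even under the promise that $d$ finishes either first or last.

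Thus, unless P = PSPACE, no polynomial-time method can determine where retraining ends, even with full knowledge of the user.

*Proof.* Simulating the loop takes polynomial space, which gives membership. We now construct the instances.

In this proof, *score* means attraction. Let $w(u,v)\ge0$ be the weight of topic $\{u,v\}$, taken to be zero unless specified. Scores in a pairwise instance obey one rule:

> When $u$ passes $v$, the score of $u$ rises by $w(u,v)$ and the score of $v$ falls by $w(u,v)$.

The scores in the initial list can be prescribed freely, by solving for the relevances.

An *evaluator* for a Boolean function $g(y_1,\dots,y_n)$ is a family of pairwise instances indexed by $y\in\{0,1\}^n$. They share their items, weights, initial list, a *flag* item $d$, and integers $B>H>0$. The weights and initial scores are integers. We require three conditions.

- The vector of initial scores has the form $b+\sum_iy_i\delta_i$.
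- For every $y$ and every list, all scores lie in $(-B,B)$.
- For every $y$ there is a *halting time* $h$. In $\pi_0,\dots,\pi_{h-1}$ all scores lie in $(-H,H)$. In $\pi_h$, the score of $d$ is above $H$ if $g(y)=1$, and below $-H$ if $g(y)=0$.

No list before $\pi_h$ is stable, so $T\ge h$.

Reversing the initial list and negating the initial scores reverses every list of the run and negates every score. This turns an evaluator for $g$ into one for $\neg g$.

*Lemma 5.4:* A CNF formula with $C\ge1$ clauses of at most three literals has an evaluator with $2C+1$ items, $B=O(C^2)$ and halting time $1$.

*Proof.* Use the initial list $(u_1,\dots,u_C,d,u'_1,\dots,u'_C)$. Let $N_j(y)$ be the number of true literals in clause $j$, which is affine in $y$. Give $d$ the score $0$, and give both $u_j$ and $u'_j$ the score $1-2N_j(y)\in[-5,1]$. Set
$$w(u_j,d)=7,\qquad w(u'_j,d)=14C,\qquad H=7C-1.$$
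In the first round, $d$ passes $u_j$ exactly when clause $j$ is satisfied. It is passed by $u'_j$ exactly when clause $j$ is violated. Its new score is $7C$ if all clauses hold, and at most $-7C-7$ otherwise. ∎

*Lemma 5.5:* From an evaluator $E$ for $g$ with $N$ items and bound $B$, one can construct in polynomial time an evaluator for
$$g(0,y_2,\dots,y_n)\vee g(1,y_2,\dots,y_n)$$
with $N+4$ items and bound $O(N^2B)$. When the first term is false, the halting time is $h_0+h_1+4$, where $h_i$ is the halting time of $E$ with $y_1=i$.

*Proof.* Let $\sigma=(v_1,\dots,v_N)$ be the initial list of $E$. We call its items *inner*. Add items $p,q,e,r$, and put
$$Y=2B(N+1),\qquad Z=Y+2B.$$
The new initial list and scores are:

| Items, in order | $q$ | $e$ | $\sigma$ | $p$ | $r$ |
|---|---|---|---|---|---|
| Scores | $B$ | $H$ | as in $E$ with $y_1=0$ | $-H$ | $-H-Y$ |

The new weights are
$$w(p,v_k)=2Bk,\qquad w(q,v_k)=2Bk+\delta_1(v_k),$$
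$$w(q,r)=Y,\qquad w(p,q)=Z,\qquad w(d,e)=w(d,r)=V.$$
Each $w(q,v_k)$ is positive because $|\delta_1(v_k)|<2B$. Let $\Omega$ be the sum of the new weights other than the two equal to $V$, and set
$$H'=2B+\Omega,\qquad V=H'+B,\qquad B'=H'+2V=O(N^2B).$$
All scores lie in $(-B',B')$. In any list where $d$ is behind $e$ and ahead of $r$, the weight $V$ has not been transferred, so all scores lie in $(-H',H')$. We now trace the run.

*First pass.* Up to time $h_0$ the list is $(q,e,\pi_t,p,r)$, where $\pi_t$ is the run of $E$ with $y_1=0$. In the list at time $h_0+1$, item $q$ is still first and $r$ is still last. Item $p$ has passed exactly the inner items whose scores were below $-H$.

If $g(0,\cdot)=1$, then $d$ has passed $e$ and has not been passed by $p$. Its score exceeds $V-B=H'$, and the new evaluator halts correctly.

*Reset.* Suppose $g(0,\cdot)=0$. Then $p$ has passed $d$, so the score of $p$ is at least $-H+2B>B$. All inner scores lie in $(-B-2BN,\,B)$, and the score of $d$ is below $-B$. The list at time $h_0+2$ therefore begins with $p,q$, ends with $r$, and has $d$ behind $e$. Its scores are:

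| $p$ | $e$ | $v_k$ | $r$ | $q$ |
|---|---|---|---|---|
| above $B$ | $H$ | in $(-B-2Bk,\ B-2Bk)$ | $-H-Y$ | $-B-Y$ |

The intervals for $v_1,\dots,v_N$ are disjoint and decreasing, and they lie between the scores of $r$ and $e$. Hence the list at time $h_0+3$ is $(p,e,\sigma,r,q)$.

*Second pass.* Each $v_k$ has now lost $2Bk$ to $p$ and gained $2Bk+\delta_1(v_k)$ from $q$. The inner scores are thus those of $E$ with $y_1=1$. Item $r$ has gained $Y$ from $q$ and has score $-H$. The score of $p$ is above $B$ and that of $q$ is below $-B$, so they stay first and last.

The inner items follow $E$ for $h_1$ rounds, between $e$ and $r$. In the next round, $d$ passes $e$ if $g(1,\cdot)=1$, and is passed by $r$ otherwise. Its score is then above $V-B=H'$ or below $B-V=-H'$, respectively.

In every earlier list, $d$ was behind $e$ and ahead of $r$, so all scores were in $(-H',H')$. Finally, the weights do not depend on $y_2,\dots,y_n$, and the initial scores are affine in them. ∎

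For part (a), apply Lemma 5.4 to $y_1\wedge\neg y_1$, viewed as a function of $n$ variables. Then apply Lemma 5.5 $n$ times. The result has $4n+5$ items, halting time $5\cdot2^n-4$, and $O(n\log n)$-bit parameters. Other values of $L$ are reached by adding items that share no topic.

For part (b), we reduce from the truth of quantified 3-CNF formulas, which is PSPACE-complete [23]. Start from Lemma 5.4 and eliminate the quantifiers from the inside out. An existential quantifier is one use of Lemma 5.5. A universal quantifier is the same step between two negations. In polynomial time we obtain a single instance, with polynomially many bits, that evaluates the formula.

Finally, add a new first item $e^*$ with score $H$ and a new last item $r^*$ with score $-H$. Set $w(d,e^*)=w(d,r^*)=2B$. The original items follow the same run up to the halting time.

If the formula is true, $d$ is ahead of both new items one round later. In any such list its score exceeds $B$, and every other score is below $B$. So $d$ moves to the first position and stays there. If the formula is false, the mirror argument keeps $d$ last. ∎

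### D. Stability Analysis

We turn to sampling. For positive vectors, write
$$\mathrm{KL}(x\|s)=\sum_v\Big(x(v)\log\frac{x(v)}{s(v)}-x(v)+s(v)\Big).$$

*Theorem 5.6:* Consider instances with $a_v>0$ for all $v$.

(a) If $\beta\le1/2$, then $\mathcal R_\beta$ has a fixed point $s^*$ such that, for every positive $s_0$,
$$\|\log s_t-\log s^*\|_\infty\le(2\beta\kappa)^t\,\|\log s_0-\log s^*\|_\infty.$$

(b) If $\beta\le1$ and $F$ is a coverage instance, then $\mathcal R_\beta$ has a fixed point $s^*$ such that, for every positive $s_0$,
$$\mathrm{KL}(s^*\|s_t)\le(\beta\kappa)^t\,\mathrm{KL}(s^*\|s_0).$$

(c) For every $\beta>1/2$, some such instance does not forget its start. For every $\beta>1$, some such pairwise instance does not.

The rates depend only on $\beta$ and $\kappa$. The limit can also be personalized without any model of the user's history. At $\beta=1$, with one binary topic per item, the first slot shows topic $j$ with probability proportional to $\rho_j$ plus the total relevance of its items. This is a form of calibration [24].

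*Proof.* We sample a list by giving each item an independent exponential clock of rate $s(v)^\beta$, and ordering the items by ringing time. Multiplying all rates by a constant does not change the distribution of the list.

*(a)* Fix $v$, with rate $\omega$. Let $P_u$ be the set of other items that ring before time $u$, and put
$$\gamma(u)=\mathbb E\big[F(P_u\cup\{v\})-F(P_u)\big]-a_v\ \ge0.$$
Then
$$\mathcal R_\beta(s)(v)=a_v+\int_0^\infty\omega e^{-\omega u}\gamma(u)\,du.\tag{5}$$
By submodularity, lowering the other rates cannot decrease (5). Differentiating in $\omega$ gives
$$\omega\,\partial_\omega\mathcal R_\beta(s)(v)=\int_0^\infty(1-\omega u)\,\omega e^{-\omega u}\gamma(u)\,du\ \le\ \mathcal R_\beta(s)(v)-a_v\ \le\ \kappa\,\mathcal R_\beta(s)(v).$$
The last step uses $a_v\ge(1-\kappa)F(\{v\})\ge(1-\kappa)\mathcal R_\beta(s)(v)$.

Now let $\|\log s'-\log s\|_\infty=\Delta$, and multiply all rates of $s'$ by $e^{\beta\Delta}$. Each rate is then between $1$ and $e^{2\beta\Delta}$ times the corresponding rate of $s$. Lower the other rates to those of $s$, and then integrate the derivative bound in the rate of $v$. This gives
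$$\log\mathcal R_\beta(s')(v)\le\log\mathcal R_\beta(s)(v)+2\beta\kappa\Delta.$$
By symmetry, $\mathcal R_\beta$ is a $2\beta\kappa$-contraction in logarithmic coordinates. Banach's theorem proves (a).

*(b)* Regard topic $j$ as a random set that contains each $v$ independently with probability $\tau_v^j$. Regard each relevance as a singleton topic. Then
$$F(S)=\sum_{A\ne\emptyset}\mu_A\,\mathbf 1[S\cap A\ne\emptyset],\qquad \mu_A\ge0,\quad\mu_{\{v\}}=a_v.$$
Consequently,
$$\mathcal R_\beta(s)(v)=\sum_{A\ni v}\mu_AP_A(v),\qquad P_A(v)=\frac{s(v)^\beta}{\sum_{u\in A}s(u)^\beta}.$$
This map is continuous and preserves the box $\prod_v[a_v,F(\{v\})]$. Brouwer's theorem gives a fixed point $s^*$.

Let $P_A^*$ be the distributions belonging to $s^*$, and let $\mathbb E_A$ denote expectation under $P^*_A$. For a positive vector $s$, put $z=s/s^*$, so that $P_A=P_A^*z^\beta/\mathbb E_A[z^\beta]$. Both $s^*$ and $\mathcal R_\beta(s)$ sum to $F(R)$. The log-sum inequality therefore gives
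$$\mathrm{KL}\big(s^*\|\mathcal R_\beta(s)\big)\le\sum_A\mu_A\mathrm{KL}(P_A^*\|P_A)=\sum_{|A|\ge2}\mu_A\big(\log\mathbb E_A[z^\beta]-\beta\,\mathbb E_A[\log z]\big).$$
Since $\beta\le1$, we have $\log\mathbb E_A[z^\beta]\le\beta\log\mathbb E_A[z]\le\beta(\mathbb E_A[z]-1)$. Put $\xi(z)=z-1-\log z\ge0$. The right side is then at most
$$\beta\sum_{|A|\ge2}\mu_A\mathbb E_A[\xi(z)]=\beta\sum_v\big(s^*(v)-a_v\big)\xi(z(v))\le\beta\kappa\sum_vs^*(v)\xi(z(v)).$$
The last sum equals $\mathrm{KL}(s^*\|s)$, which proves (b).

*(c)* Take two groups $X$ and $Y$ of $N$ items each, and let $2\le n\le N$. Put $k(i)=\max(0,1-i/n)$ and
$$F_0(S)=1-k(|S\cap X|)\,k(|S\cap Y|),\qquad F(S)=F_0(S)+a|S|,$$
with $a>0$ small. Since $k$ is non-negative, non-increasing and convex, the marginal gains are non-negative and non-increasing in both counts. So $F$ is an instance, and $a_v>0$.

Scores that are constant on each group remain so. Let $\chi(\omega)$ be the expected total $F_0$-attraction of $Y$ when the items of $X$ have rate $\omega$ and those of $Y$ have rate $1$. The ratio $r$ of the $X$-score to the $Y$-score evolves by
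$$\Gamma(r)=\frac{1-\chi(r^\beta)+Na}{\chi(r^\beta)+Na}.$$
Submodularity makes $\chi$ non-increasing, so $\Gamma$ is non-decreasing. Symmetry gives $\Gamma(1/r)=1/\Gamma(r)$.

It suffices to find $r_0>1$ with $\Gamma(r_0)>r_0$. The run from $r_0$ then stays at or above $r_0$, and the run from $1/r_0$ stays at or below $1/r_0$.

If $I_j$ counts the items of $X$ ahead of the $j$-th item of $Y$, then
$$\chi(\omega)=\frac1n\sum_{j=1}^n\mathbb E[k(I_j)].$$
These terms depend only on the groups occupying the first $2n$ positions. As $N\to\infty$, those groups become independent with odds $\omega:1$. In that limit, $I_j$ is a sum of $j$ independent geometric variables of mean $\omega$. The function $k$ is $1/n$-Lipschitz, so $\mathbb E[k(I_j)]=k(\omega j)+O(n^{-1/2})$ uniformly for $j\le n$. Letting $n\to\infty$ gives, for $\omega\ge1$,
$$\chi(\omega)\to\int_0^1\max(0,1-\omega x)\,dx=\frac1{2\omega}.$$

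For $\beta>1/2$, choose $r_0>1$ close enough to $1$ that $2r_0^\beta-1>r_0$. Take $n$ large, then $N$ large, and then $a$ small. The value $\Gamma(r_0)$ is then arbitrarily close to $2r_0^\beta-1$, and so exceeds $r_0$.

For $\beta>1$, take two items of relevance $a$ that share one topic of weight $1/2$. Their score ratio evolves by
$$\Gamma(r)=\frac{1-\chi+2a}{\chi+2a},\qquad\chi=\frac1{1+r^\beta}.$$
This map is increasing and has the same symmetry. As $a\to0$, we have $\Gamma(2)\to2^\beta>2$, so the same argument applies. ∎

### E. Uncorrected Clicks

Theorems 5.2 and 5.3 also hold if the re-ranker sorts by raw DCM click probabilities, for given rational termination probabilities. The click probability at position $k$ is
$$\phi_\pi(\pi(k))\prod_{i<k}\big(1-\epsilon(i)\phi_\pi(\pi(i))\big).$$
The product is non-increasing in $k$. An item can therefore overtake another only if it has strictly larger attraction. This preserves (4), its strictness, and the upper bound on $T$.

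For the lower bounds, scale $F$ down until the products are too close to $1$ to reverse any two distinct attractions. Equal attractions keep their order, so the run is unchanged. In Theorem 5.3 this scaling needs only polynomially many bits. We do not claim Theorem 5.1(b) or Theorem 5.6 for uncorrected clicks.

## VI. CONCLUSIONS

Under exact retraining with corrected labels, a re-ranker that sorts by predicted attraction never loses satisfaction. It can nevertheless take $\Theta(2^L)$ rounds to settle, and its final list is PSPACE-complete to predict. When every item keeps some attraction in last place, sampling removes the dependence on the starting point, up to exponent $1$ for topic coverage and exponent $1/2$ for general submodular attraction. Neither exponent can be raised.

The lower bounds are worst-case statements with finely tuned weights and many topics. We leave open the exact maximum of $T$, the behavior under finite samples, and the complexity of predicting the sampled loop above its thresholds.
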